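# How Fast Must the Rich Get Richer? Tight Fairness Bounds for Proof-of-Stake Lotteries without Secrets

Claude

*Autonomous unpublished manuscript*

## Abstract

Proof-of-Stake (PoS) hands out new stake by lottery. Given ideal randomness, a proportional lottery offers every miner the same expected return. We ask what is possible when the miners must produce the randomness themselves. We consider all *public lotteries*, in which many equal-stake identities broadcast messages, keep no secrets and use no external beacon. This is the full-information model. One miner is strategic and chooses which identities she holds, and the others are honest.

We prove three results.

1. If her share is $a$ and one prize is drawn, the smallest winning probability to which a public lottery can hold her is $a+(\frac12+o(1))a^2\ln\frac1a$ as $a\to0$. The constant $\frac12$ comes from a lottery in which narrowly defeated candidates judge those who voted against them.
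2. With $P$ prizes and $a\le\frac14$, her unavoidable excess reward is $\Theta\big(a^2\ln(1+1/\sqrt{aP})\big)$.
3. When prizes compound, she can reach monopoly almost surely under every sequence of public lotteries. For fixed $P$ and a large initial supply, the best protocol delays her majority until the supply has grown by the factor $\exp\frac{2+o(1)}{a\ln(1/a)}$ as $a\to0$.

**Keywords:** Blockchain; Fairness; PoS; Leader election

## 1 Introduction

### 1.1 Background

In a PoS blockchain, rewards become stake, and stake earns further rewards. Huang, Tang, Cong, Lim and Xu [13] asked whether this feedback makes the rich richer. They called a protocol *expectationally fair* if a miner's expected fraction of the rewards equals her initial share, and *robustly fair* if the realized fraction is probably close to that share. The proportional lotteries they examined are expectationally fair. The single lottery of NXT favors the larger of two miners and ends in monopoly. They proposed a corrected lottery and left malicious miners to future work.

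That analysis takes the randomness of the lottery as given. In a permissionless system it often comes from the miners' own messages, and a miner can choose her messages to favor her other accounts. A larger miner both speaks more often and has more accounts to favor, so her gain can grow faster than her stake. Such gains have been computed for particular protocols [2, 10].

This raises a question about all protocols at once. Can a better lottery remove the advantage of size? If not, how small can the advantage be, and how long can it be kept from compounding?

### 1.2 Contributions

We answer these questions for lotteries without secrets, one strategic miner, and a large number of identities. We call the excess of her expected reward over her share $a$ her *premium*.

1. **The optimal premium.** With $P$ prizes, the least possible premium is $(\frac12+o(1))a^2\ln\frac1{aP}$ as $aP\to0$ (Theorem 3.2). We also find its order for all $P$ and all $a\le\frac14$ (Theorem 3.3).
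2. **Monopoly under every protocol.** Starting from a single identity, the miner can drive her share to one almost surely. Besides choosing her identities, she only needs to redraw each message at most once (Theorem 4.2).
3. **The optimal delay.** For fixed $P$ and small $a$, we find how long a protocol can postpone her majority, including the leading constant in the exponent (Theorem 4.3).

For $P=1$, the first problem is leader election in the full-information model [4]. The random protocol of Alon and Naor [1] holds a coalition of share $a$ to a winning probability of $a+O(a^{3/2})$. Antonakopoulos [3] proposed the relative gain from cheating, the *cheaters' edge*, as a measure of quality. Theorem 3.2 shows that the optimal relative gain is $(\frac12+o(1))a\ln\frac1a$. To our knowledge, even its order had not been determined.

### 1.3 Organization

Section 2 describes the model. Sections 3 and 4 treat expectational and robust fairness. Section 5 discusses the assumptions, Section 6 covers related work, and Section 7 concludes. All proofs are in the appendix.

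## 2 Incentive Models

### 2.1 Public Lottery Model

The stake is divided into $n$ identities of equal size. A *public lottery with $P$ prizes* is a finite rooted tree.

- Each internal node has a *speaker* in $[n]$ and a distribution of full support on its children. An honest speaker samples a child and announces it.
- Each leaf names $P$ winners, with repetition allowed.

We write $r_i$ for the fraction of the prizes won by identity $i$, and $r(S)=\sum_{i\in S}r_i$. The size and depth of the tree are unrestricted.

**Remark.** Our lower bounds also cover simultaneous rounds in which a cheater may speak last, since ordering the speakers within a round only weakens her. In our constructions, a missing or invalid message counts as a fixed default child.

### 2.2 Strategic Miner Model

Miner $A$ holds a set $S$ of identities, and all other identities are honest. We consider two kinds of miner.

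- An *unrestricted miner* chooses any child when the speaker is in $S$. Her optimal expected reward $\mathbb E\,r(S)$ is denoted $W(S)$.
- A *redraw miner* samples an honest message and either sends it or discards it. If she discards it, she must send a second honest sample. Her optimal expected reward is $W^\circ(S)\le W(S)$.

### 2.3 Mining Game

At time $t$ there are $n_t=n_0+tP$ identities, of which $A$ owns $k_t$. The protocol publishes a public lottery with $P$ prizes, which may depend on the entire history. Miner $A$ then chooses which $k_t$ identities are hers, as she could by exchanging stake at par. The lottery is run, and each prize becomes a new identity of the winning miner. Her share is $Z_t=k_t/n_t$.

## 3 Expectational Fairness

### 3.1 Assumption and Definition

This section concerns a single lottery. As is standard in leader election, the guarantee should hold whichever identities the miner owns. Section 5.1 considers random placement.

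**Definition 3.1 (Premium).** The *premium* of a lottery at $k$ is $\max_{|S|=k}W(S)-k/n$. Its *redraw premium* is defined in the same way with $W^\circ$. Their infima over all public lotteries with $n$ identities and $P$ prizes are $\pi(n,k,P)$ and $\pi^\circ(n,k,P)$.

Expectational fairness against a strategic miner would require premium zero.

### 3.2 The Unavoidable Premium

**Theorem 3.2.** For every $\varepsilon>0$ there is $x_\varepsilon>0$ with the following property. If $0<aP\le x_\varepsilon$ and $n$ is sufficiently large in terms of $a,P,\varepsilon$, then
$$\Big(\frac12-\varepsilon\Big)a^2\ln\frac1{aP}\ \le\ \pi(n,\lfloor an\rfloor,P)\ \le\ \Big(\frac12+\varepsilon\Big)a^2\ln\frac1{aP}.$$

**Theorem 3.3.** Let $P\ge1$ and $0<a\le\frac14$, and let $n$ be sufficiently large in terms of $a$ and $P$. Then, with absolute implied constants,
$$\pi(n,\lfloor an\rfloor,P)=\Theta\Big(a^2\ln\Big(1+\frac1{\sqrt{aP}}\Big)\Big),\qquad \pi^\circ(n,\lfloor an\rfloor,P)=\Theta\Big(a^2\min\Big\{1,\frac1{\sqrt{aP}}\Big\}\Big).$$

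Drawing many proposers per epoch, as in the compound PoS of [13], therefore reduces the premium but does not remove it.

The intuition for the lower bound is as follows. A winner's conditional expected reward must climb from about $a$ to at least $1/P$. The messages that drive this climb carry entropy about $\ln\frac1{aP}$, and the miner sends a fraction $a$ of them. The difficulty is that helping one of her identities may hurt the others. We show that in this case the other identities could profit by steering in the opposite direction.

### 3.3 The Revenge Lottery

For small $a$, the premium comes mostly from pairs of the miner's identities. Consider a one-prize lottery whose participants, called *roles*, win with probabilities $p_i$ under honest play. Call it *impartial* if $W(\{i\})=p_i$ for every role $i$. Its *pair cost* and *entropy* are
$$C=\sum_{i<j}\big(W(\{i,j\})-p_i-p_j\big),\qquad H=-\sum_ip_i\ln p_i.$$

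Composing an impartial lottery with itself gives a premium of at most about $(C/H)\,a^2\ln\frac1{aP}$. If outsiders eliminate $d$ candidates one at a time, then $C/H\to1$ as $d\to\infty$. The following lottery does twice as well.

There are $N$ *voters*, $M$ *nominees*, a *head clerk*, and clerks numbered $2,3,\dots$. Each nominee $j$ has a fixed word $x^j\in[Q]^N$. The parameters, including $d$ and $\mu$ below, are set in Appendix A.3.

1. Each voter $i$ announces a uniform $v_i\in[Q]$. She *opposes* nominee $j$ if $x^j_i=v_i$. Nominees with fewer than $d$ opponents are *finalists*.
2. With probability $\mu$, the head clerk opens the *nominee track*. Otherwise he opens the *voter track*. In that case he announces a uniform set $O$ of $d$ voters and a uniform sequence of $d-1$ distinct nominees whose set of opponents is exactly $O$.
3. On the nominee track, while $s\ge2$ finalists remain, clerk $s$ removes a uniform one. The last finalist wins.
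4. On the voter track, the announced nominees in turn each remove a uniform remaining member of $O$. The last member wins.

A colluding voter and nominee can help each other in two ways. The voter can spare the nominee, or the nominee can protect the voter. But the nominee can protect the voter only if that voter's opposition defeated her. The two favors exclude each other, so the pair collects only one.

**Lemma 3.4.** For every $\varepsilon>0$, the parameters can be chosen so that the revenge lottery is impartial and $C<(\frac12+\varepsilon)H$.

## 4 Robust Fairness

### 4.1 Definition of Robust Fairness

Let $\lambda_A=(k_t-k_0)/(tP)$ be the fraction of the prizes that $A$ has won after $t$ epochs.

**Definition 4.1 ([13]).** The game is *$(\varepsilon,\delta)$-fair* for a miner of initial share $a$ if $\Pr[|\lambda_A-a|\le\varepsilon a]\ge1-\delta$.

### 4.2 Monopoly under Every Protocol

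**Theorem 4.2.** In the mining game of Section 2.3, for every protocol, every $P$ and every $1\le k_0\le n_0$, a redraw miner has a strategy under which $Z_t\to1$ and $\lambda_A\to1$ almost surely.

Hence, if $(1+\varepsilon)a<1$ and $\delta<1$, every sufficiently long game fails to be $(\varepsilon,\delta)$-fair against this strategy. The monopoly that [13] found for one lottery under honest play can be reached under all public lotteries by strategic play.

### 4.3 The Optimal Delay

Let $F$ be the value of $n_t/n_0$ when $Z_t$ first reaches $\frac12$, with $F=\infty$ if it never does.

**Theorem 4.3.** Fix $P$ and $\varepsilon>0$, and let $a>0$ be sufficiently small in terms of them. Let $k_0=\lfloor an_0\rfloor$ and $n_0\to\infty$.

1. Against every protocol, an unrestricted miner can ensure $\ln F\le\frac{2+\varepsilon}{a\ln(1/a)}$ with probability $1-o(1)$.
2. Some protocol, depending on these parameters, ensures $\ln F\ge\frac{2-\varepsilon}{a\ln(1/a)}$ with probability $1-o(1)$ against every strategy.

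So in this model any miner can eventually take over, and under the best protocol her initial wealth determines how soon.

## 5 Discussion

### 5.1 Weaker Miners

The miner need not choose her identities if the lottery is fair under honest play.

**Proposition 5.1.** For lotteries with $\mathbb E\,r_i=1/n$ for all $i$ under honest play, the lower bounds of Theorems 3.2 and 3.3 hold on average over a uniform set $S$ of size $\lfloor an\rfloor$. For protocols that use only such lotteries, Theorems 4.2 and 4.3(1) hold when the miner's set is drawn uniformly afresh in each epoch.

The redraw bound also does not require her to solve the game tree.

**Proposition 5.2.** In the setting of Theorem 3.3, consider any public lottery of depth $D$. Some set of $\lfloor an\rfloor$ identities has a redraw strategy with premium $\Omega(a^2\min\{1,(aP)^{-1/2}\})$ that uses only $\mathrm{poly}(D,P,1/a)$ simulations of honest continuations.

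### 5.2 Remedies and Limitations

Every transcript produced by our attacks can also occur under honest play. Penalties for provable misbehavior therefore do not stop them.

Secrets do help. Tournaments of commit-and-reveal duels are fair against coalitions of any size, up to cryptographic error [8, 15, 17]. Our theorems also do not apply to external beacons, threshold cryptography or delay functions. The redraw miner is an idealization of withholding in RANDAO, which in practice is visible and costs a block reward.

Our constructions are probabilistic and far too large to deploy. We do not treat several competing strategic miners, and we determine the leading constant only as $aP\to0$.

## 6 Related Work

**Incentive and Fairness.** Compounding under proportional lotteries is studied in [9, 13, 18], and Fanti et al. [9] also consider selfish mining. Chen et al. [7] and Kwon et al. [14] study which reward rules are compatible with Sybil resistance. Optimal manipulation of the randomness is analyzed for cryptographic self-selection [10] and for RANDAO [2]. Those two works fix the lottery, whereas we optimize over a whole class.

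**Leader Election.** The full-information model is due to Ben-Or and Linial [4]. Saks [19] showed that half of the players can control any election, and Boppana and Narayanan [5] showed that every smaller constant fraction can be resisted. Round complexity is studied in [6, 11], and Antonakopoulos [3] gave fast protocols with bounded cheaters' edge.

The closest upper bound is that of Alon and Naor [1]. Lemma A.3 is their random-tree argument, applied to an arbitrary base lottery. Our finalists recall Feige's lightest bin [11], and removal one at a time recalls Saks's baton passing [19].

**Biasing a Fixed Target.** Goldreich, Goldwasser and Linial [12] showed that a fraction $\beta$ of the players can raise the probability of an event from $p$ to $p^{1-\beta}$. Mahloujifar, Mahmoody and Mohammed [16] obtained this bound by rejection sampling, and we use the same change of measure in Appendix A.2. In those results the target is fixed before the coalition is chosen. Here the coalition is its own target, and Lemma 3.4 shows that this matters. Substituting $p=\beta=a$ would suggest the constant $1$, while the true constant is $\frac12$.

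## 7 Conclusion

Among public lotteries on many identities, a premium for a strategic miner is unavoidable. With one prize and a small share $a$, the best lottery still gives her the expected return $1+(\frac12+o(1))a\ln\frac1a$ per unit of stake, and compounding turns this into monopoly. It remains open to attain the optimum with an efficient lottery and to describe the outcome when several miners are strategic.

## A Missing Proofs

### A.1 Three Tools

Within a lottery, expectations refer to honest play unless stated otherwise. Put
$$q(S)=\mathbb E\,r(S),\qquad G(S)=W(S)-q(S),\qquad G^\circ(S)=W^\circ(S)-q(S).$$
A subscript $u$ refers to the sub-lottery rooted at node $u$. The value $W_u(S)$ is the maximum of the children's values if the speaker is in $S$, and their average otherwise. So $W_u(S)$ and $G_u(S)$ are nonnegative supermartingales along honest play.

**Lemma A.1 (Padding).** If a lottery has premium $\Pi$ at $k<n$, then $\Pi\ge0$, and $W(S)-|S|/n\le\Pi/(1-k/n)$ whenever $|S|\le k$. The same holds for redraw miners.

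*Proof.* Let $s=|S|$. Add $k-s$ uniformly chosen identities to $S$ and let them play honestly. On average they collect the fraction $\frac{k-s}{n-s}$ of the remaining reward $1-W(S)$. Rearranging gives $\Pi\ge\frac{n-k}{n-s}(W(S)-s/n)$. Taking $S=\emptyset$ shows $\Pi\ge0$, and the second claim follows. ∎

An *$S$-density* is a nonnegative martingale $\Lambda$ that starts at $1$ and changes only when the speaker is in $S$. We also write $\Lambda$ for its final value. It defines a strategy for $S$: multiply the probability of moving from $u$ to a child $c$ by $\Lambda(c)/\Lambda(u)$. Under this strategy, any set $T$ has expected reward $\mathbb E[\Lambda r(T)]$.

If $\Lambda$ stays in $[\frac23,\frac43]$, a redraw miner can follow this strategy. She discards $c$ with probability $\rho(c)=(\frac43-\Lambda(c))/\Lambda(u)\in[0,1]$. This multiplies the probability of $c$ by $1-\rho(c)+\mathbb E\rho=\Lambda(c)/\Lambda(u)$.

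**Lemma A.2 (Comparison).** Let $S,T$ be disjoint, and let $\Lambda$ be an $S$-density bounded by $K>1$. Then
$$\mathbb E[(\Lambda-1)r(T)]\le G(S\cup T)+(K-1)G(S).$$
If $\Lambda$ stays in $[\frac23,\frac43]$, the left side is also at most $G^\circ(S\cup T)+G^\circ(S)$.

*Proof.* Since $\Lambda$ is an $(S\cup T)$-density, $\mathbb E[(\Lambda-1)r(S\cup T)]\le G(S\cup T)$. Since $(K-\Lambda)/(K-1)$ is an $S$-density, $\mathbb E[(1-\Lambda)r(S)]\le(K-1)G(S)$. Add the two inequalities. For the second claim, use the densities $\Lambda$ and $2-\Lambda$. ∎

**Lemma A.3 (Amplification, after [1]).** Let $\alpha=k/n\le\frac14$. Suppose a randomly chosen lottery has $\mathbb E\,W(S)\le\bar w$ and $\operatorname{Var}W(S)\le\sigma^2$ for each fixed $S$ of size $k$. Then $\pi(n,k,P)\le\bar w-\alpha+11\alpha\sigma$. The same holds for $W^\circ$ and $\pi^\circ$.

*Proof.* Take two independent copies of the random lottery. Join them under a fair binary root whose speaker is chosen uniformly when the tree is built. Fix $S$, and let $V_1,V_2$ be the two values, with variance $\tau^2$.

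The new value $V$ is their average with probability $1-\alpha$. Otherwise it lies between their average and their maximum. Hence
$$\mathbb EV\le\mathbb EV_1+\frac{\alpha\tau}{\sqrt2},\qquad \operatorname{Var}V\le\mathbb E(V-\mathbb EV_1)^2\le\Big(2\alpha+\frac{1-\alpha}2\Big)\tau^2\le\frac78\tau^2.$$

Iterate the construction. The mean grows by at most $\alpha\sigma/(\sqrt2(1-\sqrt{7/8}))\le11\alpha\sigma$ in total, and the variance tends to zero. For any $\eta>0$, Chebyshev's inequality and a union bound over $S$ then give a lottery whose values are all at most $\bar w+11\alpha\sigma+\eta$. ∎

### A.2 Proof of the Lower Bound in Theorem 3.2

**Setup.** We may assume that every edge has probability at least $\frac13$. To arrange this, split each message into binary decisions by the same speaker. Replace a decision having an option of probability $x<\frac13$ by a fair coin, which either rejects that option or leads to a decision where it has probability $2x$. Repeat as needed, copying subtrees. No value $W(S)$ changes, and now a nonnegative martingale can at most triple in one step.

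Let $\varepsilon\le\frac12$, and let $\Pi$ be the premium at $\lfloor an\rfloor$. We may assume $\Pi\le a/4$, since otherwise the bound holds for small $aP$. Set
$$\alpha=(1-\varepsilon/2)a,\quad L=\ln\frac1{\alpha P},\quad\theta=\alpha L^4,\quad J=\lceil L/\theta\rceil,\quad K=2L+2.$$
Here $L$ is large, so $\alpha J\le2L^{-3}$ and $3\theta<1/P$.

Let $S$ contain each identity independently with probability $\alpha$, independently of the honest play. Put $g=\mathbb E\,G(S)=\mathbb E\,W(S)-\alpha$. By Lemma A.1,
$$g\le\frac{\Pi}{1-a}+\Pr[|S|>an].\tag{1}$$
The last term tends to zero as $n\to\infty$, so $g\le\alpha$ for large $n$.

Let $p_t(j)$ be the conditional expectation of $r_j$ after $t$ steps. Initially $p_0(j)\le a+\Pi<\theta$. Say that $j$ *enters* when first $p_t(j)\ge\theta$, with value $p_{\rm in}<3\theta$. It then *exits* when first $p_t(j)\ge1/P$ or $p_t(j)<\theta/L$, with value $p_{\rm out}<3/P$. Since $r_j\in\{0\}\cup[1/P,1]$, every winner enters and every entrant exits.

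**Step 1: steering toward one entrant.** Condition on a node $u$ at which $j$ enters. Let $\Lambda_i$ be the product of the ratios $p_t(j)/p_{t-1}(j)$ over the steps spoken by $i$ between the entry and exit of $j$. Put $h_i=\mathbb E[p_{\rm out}\ln\Lambda_i]$, where outcomes with $p_{\rm out}=0$ contribute zero.

Let $R$ be the law with density $p_{\rm out}/p_{\rm in}$. Under $R$, the conditional mean of each log-ratio is a relative entropy, and so is nonnegative. Thus
$$h_i\ge0,\qquad\sum_ih_i=\mathbb E\Big[p_{\rm out}\ln\frac{p_{\rm out}}{p_{\rm in}}\Big],\qquad h_j\le\mathbb E[\Lambda_jr_j]\le W_u(\{j\}).\tag{2}$$

We claim that for every set $U$ with $j\notin U$,
$$\sum_{i\in U}h_i\le G_u(U\cup\{j\})+3K\,G_u(U).\tag{3}$$
Let $\Lambda$ be the running product of the ratios spoken by $U$, stopped if it reaches $K$. It is a $U$-density bounded by $3K$. Since $x-1-\ln x\ge L$ for $x\ge K$,
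$$\Lambda-1\ge\ln\Lambda+L\cdot\mathbf 1\{\text{stopped}\}.$$

After stopping, the $R$-expected sum of the remaining log-ratios of $U$ is at most that of all speakers. The latter is at most $\ln\frac{3/P}{\theta/L}\le L$. Therefore
$$\sum_{i\in U}h_i\le p_{\rm in}\big(\mathbb E_R\ln\Lambda+L\,R(\text{stopped})\big)\le p_{\rm in}\,\mathbb E_R[\Lambda-1]=\mathbb E[(\Lambda-1)r_j].$$
Lemma A.2 now gives (3).

**Step 2: the total entropy.** List the entrants as $j_1,j_2,\dots$ in order of entry, breaking ties by index. Let $u_m$ be the entry node of $j_m$, and let $h^m_i$ be the corresponding quantities from Step 1. All sums over $m$ run over the entrants with $m\le J$.

By optional stopping, the expected sum of $p_{\rm in}$ over all entrants is $1$. So the expected number of entrants is at most $1/\theta$, and there are more than $J$ with probability at most $1/L$. Consequently
$$\mathbb E\sum_mp_{\rm out}(j_m)=\mathbb E\sum_mr_{j_m}\ge1-1/L.$$

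Low exits contribute at most $1/L$ to this sum. The quantity $p_{\rm out}\ln(p_{\rm out}/p_{\rm in})$ is at least $p_{\rm out}\ln\frac1{3\theta P}$ at a high exit, and at least $-p_{\rm in}$ at a low exit. By (2),
$$\mathbb E\sum_m\sum_ih_i^m\ge\Big(1-\frac2L\Big)\ln\frac1{3\theta P}-1=L-O(\ln L).\tag{4}$$

The terms with $i=j_m$ are negligible. Given the play, $j_m$ is the first member of $S$ in the list with probability at least $\alpha(1-\alpha J)$. Stopping the supermartingale $W_u(S)$ at the entry of that first member gives
$$\alpha(1-\alpha J)\,\mathbb E\sum_mW_{u_m}(\{j_m\})\le\alpha+g\le2\alpha.$$
By (2), these terms contribute at most $4$ to (4).

**Step 3: averaging over $S$.** Let $E_m$ be the event that $S$ contains at most one of $j_1,\dots,j_{m-1}$. Apply (3) at $u_m$ with $U=S\setminus\{j_m\}$, multiply by $\mathbf 1_{E_m}$, sum over $m$, and take expectations. We bound the three resulting terms.

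Given the play, each $i\ne j_m$ satisfies $\Pr[i\in S,\ E_m]\ge\alpha(1-\alpha J)$. So the left side is at least $\alpha(1-\alpha J)(L-O(\ln L))$.

Neither $E_m$ nor $S\cup\{j_m\}$ depends on whether $j_m\in S$. So the first term on the right equals
$$\frac1\alpha\,\mathbb E\sum_m\mathbf 1_{E_m}\mathbf 1\{j_m\in S\}\,G_{u_m}(S).$$
Only the first two members of $S$ in the list contribute. For fixed $S$, their entry times are stopping times, so this term is at most $2g/\alpha$.

Similarly, $\mathbb E\,G_{u_m}(S\setminus\{j_m\})\le g/(1-\alpha)\le2g$ for each $m$. So the second term on the right is at most $6KJg$. Altogether,
$$\alpha(1-\alpha J)(L-O(\ln L))\le\frac{2g}\alpha(1+3K\alpha J).$$
Since $K\alpha J=O(L^{-2})$, we get $g\ge\frac12\alpha^2(L-O(\ln L))$. Together with (1), this proves the lower bound. ∎

### A.3 Proof of Lemma 3.4

**Parameters.** Fix an integer $Q\ge2$, let $d\to\infty$, and put $N=Q^2d$. Let $b_h=\Pr[\operatorname{Bin}(N,1/Q)=h]$, and set
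$$B=\sum_{h<d}b_h,\quad\rho=Q^{-d}\Big(1-\frac1Q\Big)^{N-d},\quad M=\Big\lceil\frac{N^6}\rho\Big\rceil,\quad\eta=N^{-2},\quad\mu=\frac{(1+\ln d)B}{d\,b_d}.$$
For $1\le h\le d$ we have $b_{h-1}/b_h=\frac{h(Q-1)}{N-h+1}\le\frac12$. Hence $b_{d-1}\le B\le2b_{d-1}\le b_d$, and
$$\frac{(Q-1)(1+\ln d)}N\le\mu\le\frac{2Q(1+\ln d)}N.\tag{5}$$

Choose the words $x^j$ independently and uniformly. For a vote vector $v$ and a set $O$ of at most $d$ voters, the number of nominees opposed by exactly $O$ is binomial, with mean $MQ^{-|O|}(1-1/Q)^{N-|O|}\ge N^6$. By the Chernoff bound, it lies within a factor $1\pm\eta$ of its mean except with probability $2e^{-N^2/3}$. There are at most $(2Q)^N$ pairs $(v,O)$, so we can fix words for which all these estimates hold.

Then, for every $v$, each $d$-set $O$ is the opponent set of at least $(1-\eta)M\rho\ge d$ nominees. The number of finalists is within a factor $1\pm\eta$ of $MB$, and is at most $\nu=4N^6\binom Nd$. We use clerks $2,\dots,\nu$.

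**Impartiality.** Given any $v$, each voter wins with probability $(1-\mu)/N$. Nominees speak only on the track where they cannot win, and clerks never win. So the lottery is impartial. For the same reasons, pairs of voters, pairs of nominees and pairs of clerks have zero cost.

**Pairs with one clerk.** The head clerk and a voter win with probability at most $1/d$. The head clerk and nominee $j$ win with probability at most $p_j/\mu$. These pairs cost at most $Q^2+1$ in total.

Clerk $s$ cannot help a voter, and raises the chance of nominee $j$ by at most $p_j/(s-1)$. By (5) and $\binom Nd\le(eQ^2)^d$, these pairs cost at most
$$\mu(1+\ln\nu)\le\Big(\frac{2\ln(eQ^2)}Q+o(1)\Big)\ln d.$$

**A voter $i$ and a nominee $j$.** Put $\beta=\mu/((1-\eta)MB)$ and condition on $v$. We bound the excess of the pair's winning probability over $(1-\mu)/N$.

- If $j$ is a finalist, she never speaks and wins with probability at most $\beta$.
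- Suppose $j$ has exactly $d$ opponents, including $i$. She speaks at most once. For each $s\in\{2,\dots,d\}$, she is called when $s$ voters remain with probability at most $1/\big(\binom Nd(1-\eta)M\rho\big)=1/((1-\eta)Mb_d)$. Given this, $i$ still remains with probability $s/d$, and protecting her gains $\frac1{s-1}-\frac1s$. So the excess is at most
$$\frac1{(1-\eta)Mb_d}\sum_{s=2}^d\frac1{d(s-1)}\le\beta.$$
- In every other case the excess is zero.

In both nonzero cases, $j$ has at most $d-1$ opponents other than $i$. Whatever $i$ announces, this event has probability $B+db_d/N$. Since $\sum_jp_j=\mu$, the total cost of these pairs is at most
$$N\Big(M\beta\Big(B+\frac{db_d}N\Big)-\mu\Big)=\frac{N\mu\eta+1+\ln d}{1-\eta}=\ln d+O(1).$$

**Entropy.** Each nominee has $p_j\le\beta B\le1/M$, and $\ln M\ge\ln(1/\rho)\ge N/Q$. By (5),
$$H\ge(1-\mu)\ln N+\mu N/Q\ge(2-1/Q-o(1))\ln d.$$
Thus
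$$\limsup_{d\to\infty}\frac CH\le\frac{1+2\ln(eQ^2)/Q}{2-1/Q},$$
which tends to $\frac12$ as $Q\to\infty$. ∎

### A.4 Proof of the Upper Bound in Theorem 3.2

Let $c=\frac12+\frac\varepsilon2$. By Lemma 3.4, fix an impartial lottery with $m$ roles and $C<cH$. Let $w(U)$ be its value for a set $U$ of roles, and let $p_*$ be its smallest positive $p_i$. Constants below depend only on this lottery and on $c$.

For $y\ge0$, define a random one-prize lottery $\mathcal L_y$.

- If $y\le1$, it is a single leaf naming a uniformly chosen identity.
- If $y>1$, run independent copies of $\mathcal L_{p_1y},\dots,\mathcal L_{p_my}$ in turn. Then run the fixed lottery, with the winner of the $i$th copy in role $i$.

Since $\max_ip_i<1$, the recursion has depth $O(1+\ln y)$ for $y\ge1$.

Fix $S$ of size $k=\lfloor an\rfloor$, and put $\alpha=k/n$, which we take to be small. Let $V_y$ be the value of $\mathcal L_y$ for $S$, and let $V^1,\dots,V^m$ be the independent values of its sub-lotteries. Whatever happened before, the miner obtains role $i$ with probability at most $V^i$. Since $w$ is monotone, $V_y$ is at most the mean of $w(U)$ when each $i$ lies in $U$ independently with probability $V^i$.

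**The mean.** We show by induction on the depth that
$$\mathbb EV_y\le\alpha+c\alpha^2\ln(y/p_*)\qquad\text{for }p_*\le y\le1/\alpha.\tag{6}$$
For $y\le1$ the mean is $\alpha$. For $y>1$, the induction hypothesis bounds every $\mathbb EV^i$ by
$$\bar\alpha=\alpha+c\alpha^2\ln\frac1{\alpha p_*}=(1+o(1))\alpha\qquad(\alpha\to0).$$

By impartiality, $w(U)$ is at most $\sum_{i\in U}p_i$, plus the costs of the pairs in $U$, plus $\binom{|U|}3$. Therefore
$$\mathbb EV_y\le\alpha+c\alpha^2\big(\ln(y/p_*)-H\big)+C\bar\alpha^2+m^3\bar\alpha^3.$$
Since $C<cH$, this proves (6) for small $\alpha$.

**The second moment.** A role with $p_i=0$ appears at no leaf. So $w(U)\le\sum_{i\in U}p_i\big(1+(|U|-1)/p_*\big)$, and
$$V_y\le\sum_ip_iV^i\Big(1+\frac1{p_*}\sum_{j\ne i}V^j\Big).$$
Square this, and use independence, $V^j\le1$ and $\mathbb EV^j\le2\alpha$. We obtain
$$\mathbb EV_y^2\le(1+O(\alpha))\sum_ip_i^2\,\mathbb EV_{p_iy}^2+O(\alpha^2).$$

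Put $u_y=y\,\mathbb EV_y^2/\alpha$. Then $u_y\le1$ for $y\le1$, and otherwise $u_y\le(1+O(\alpha))\max_iu_{p_iy}+O(\alpha y)$. For $y\le1/\alpha$ the depth is $O(\ln\frac1\alpha)$, and $y$ decreases geometrically along the recursion. Hence $u_y=O(1)$.

**Conclusion.** Award the $P$ prizes by independent copies of $\mathcal L_y$ with $y=1/(\alpha P)$. The value is the average of their values. Its mean is at most $\alpha+c\alpha^2\ln\frac1{\alpha P}+O(\alpha^2)$, and its variance is $O(\alpha/(yP))=O(\alpha^2)$. Lemma A.3 gives
$$\pi(n,k,P)\le c\alpha^2\ln\frac1{\alpha P}+O(\alpha^2).$$
This implies the upper bound when $aP$ is small and $n$ is large. ∎

### A.5 Proof of Theorem 3.3

**Upper bounds.** Let $\alpha=\lfloor an\rfloor/n$. Apply Lemma A.3 to a single leaf naming $P$ independent uniform identities. This gives $\pi^\circ\le\pi\le11\alpha\sqrt{\alpha/P}$.

Next let one randomly designated speaker announce $P$ uniform winners. The redraw value is $\alpha$ if that speaker is honest, and lies in $[\alpha,2\alpha]$ otherwise. Lemma A.3 gives $\pi^\circ\le12\alpha^2$.

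It now suffices to prove the lower bound for $\pi^\circ$. Indeed, Theorem 3.2 settles $\pi$ when $aP$ is below a small absolute constant. Above that constant, both expressions in the theorem have order $a^2/\sqrt{aP}$, and $\pi\ge\pi^\circ$.

**Setup for the lower bound.** Let $\Pi^\circ$ be the redraw premium of a lottery at $\lfloor an\rfloor$. Set
$$\gamma=a/3,\qquad s=\min\{\gamma,\sqrt{\gamma/P}\},\qquad\sigma=s/36.$$
Place each identity independently in $T$ with probability $\gamma$, in $S$ with probability $\gamma$, and otherwise in neither. Put $g=2\Pi^\circ+\Pr[|S\cup T|>an]$.

For $U\in\{S,T,S\cup T\}$ we have $\mathbb E\,q(U)=\mathbb E|U|/n$. Lemma A.1 therefore gives $\mathbb E\,G^\circ(U)\le g$. It also gives $\mathbb E(q(T)-|T|/n)_+\le g$, whence
$$\mathbb E|q(T)-\gamma|\le2g+n^{-1/2}.\tag{7}$$

**Step 1: the reward of $T$ fluctuates.** Fix a leaf, and let $f(y)=\ln(1-\gamma+\gamma e^{-y})+\gamma y$ for $y\ge0$. Then $f(0)=f'(0)=0$, and $f''$ is decreasing and at least $\gamma e^{-y}/2$. So $f(2y)\le4f(y)$ and $f(y)\ge\frac\gamma6\min\{y^2,y\}$.

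Since at most $P$ of the $r_i$ are nonzero, convexity gives
$$\Phi(\lambda):=\ln\mathbb E_Te^{\lambda(\gamma-r(T))}=\sum_if(\lambda r_i)\ge Pf(\lambda/P).$$
Thus $\Phi(\lambda)=2$ for some $\lambda\le12/s$, and then $\Phi(2\lambda)\le8$. The Paley–Zygmund inequality yields
$$\Pr[\gamma-r(T)\ge3\sigma]\ge\Pr\big[e^{\lambda(\gamma-r(T))}\ge e\big]\ge(1-1/e)^2e^{-4}>\frac1{140}.\tag{8}$$

**Step 2: fluctuations can be steered.** Fix $T$. Let $\Delta_t$ be the martingale increments of the conditional expectation of $r(T)$, and let $\widehat\Delta_t$ be $\Delta_t$ clipped to $[-\sigma,\sigma]$. Writing $\mathbb E_{t-1}$ for expectation given the first $t-1$ steps, put
$$\xi_t=\widehat\Delta_t-\mathbb E_{t-1}\widehat\Delta_t,\qquad e_t=\mathbb E_{t-1}[\Delta_t\widehat\Delta_t].$$
Then
$$|\xi_t|\le2\sigma,\qquad\mathbb E_{t-1}\xi_t^2\le e_t=\mathbb E_{t-1}[\xi_t\Delta_t],\qquad\mathbb E_{t-1}|\Delta_t-\xi_t|\le2e_t/\sigma.\tag{9}$$

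For a set $U$, let $e(U)$ be the sum of $e_t$ over the steps spoken by $U$. Let $Y$ be the running sum of $\xi_t$ over those steps, stopped when $|Y|\ge\sigma$. Then $\Lambda=1+Y/(9\sigma)$ is a $U$-density with values in $[\frac23,\frac43]$.

By (9), $\mathbb E[Yr(T)]$ equals the expected sum of $e_t$ over the steps included in $Y$. It is at least $\mathbb EY^2\ge\sigma^2\Pr[\text{stopped}]$. Hence
$$\mathbb E\min\{e(U),\sigma^2\}\le2\,\mathbb E[Yr(T)]=18\sigma\,\mathbb E[(\Lambda-1)r(T)].$$
For $U=T$ this is at most $18\sigma G^\circ(T)$. For $U=S$ it is at most $18\sigma(G^\circ(S\cup T)+G^\circ(S))$, by Lemma A.2.

Given $T$ and the play, concavity shows that the mean of $\min\{e(S),\sigma^2\}$ is at least $\gamma\min\{e([n]\setminus T),\sigma^2\}$. Averaging over everything gives
$$\kappa:=\mathbb E\min\{e([n]),\sigma^2\}\le18\sigma g+36\sigma g/\gamma\le54\sigma g/\gamma.$$

**Step 3: conclusion.** Retain the steps $t$ with $e_1+\dots+e_t\le\sigma^2$, which is a predictable condition. All steps are retained except with probability at most $\kappa/\sigma^2$.

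By (9), the retained sum of $\xi_t$ has second moment at most $\kappa$. The retained sum of $\Delta_t-\xi_t$ has first absolute moment at most $2\kappa/\sigma$. Thus $\Pr[|r(T)-q(T)|\ge2\sigma]\le4\kappa/\sigma^2$. Combining this with (7) and (8),
$$\frac1{140}\le\frac{216g}{\gamma\sigma}+\frac{2g+n^{-1/2}}\sigma.$$
For large $n$ it follows that $\Pi^\circ=\Omega(\gamma\sigma)=\Omega(a^2\min\{1,(aP)^{-1/2}\})$. ∎

### A.6 Proof of Theorem 4.2

In each epoch, let $A$ use an optimal set and redraw strategy for the current lottery. If she wins $X_t$ prizes, then
$$Z_{t+1}-Z_t=\gamma_t(X_t/P-Z_t),\qquad\gamma_t=P/n_{t+1}.\tag{10}$$
The conditional mean $D_t$ of $X_t/P-Z_t$ is the redraw premium, so $D_t\ge0$. Hence $Z_t$ is a bounded submartingale. Almost surely it has a limit $z$, and $\sum_t\gamma_tD_t<\infty$.

Suppose $0<z<1$, and put $a=\min\{z/2,1/4\}$. For large $t$, Lemma A.1 gives $D_t\ge(1-Z_t)\pi^\circ(n_t,\lfloor an_t\rfloor,P)$. By Theorem 3.3 this is bounded away from zero. Since $\sum_t\gamma_t=\infty$, this case has probability zero.

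It remains to exclude $z=0$. In each epoch $A$ wins a prize with conditional probability at least $1/n_t$. So $k_t\to\infty$ by the conditional Borel–Cantelli lemma. Once $k_t>P$,
$$\frac1{k_t-P+X_t}\le\frac{1-X_t/k_t}{k_t-P},$$
and $X_t$ has conditional mean at least $Pk_t/n_t$. From then on, $(n_t-P)/(k_t-P)$ is a nonnegative supermartingale. It has a finite limit, so $z>0$. Thus $Z_t\to1$, and hence $\lambda_A\to1$. ∎

### A.7 Proof of Theorem 4.3

For any strategy, (10) splits $Z_t-Z_0$ into a drift $\sum_{s<t}\gamma_sD_s$ and a martingale of total variance at most $\sum_t\gamma_t^2\le P/n_0$. With probability $1-o(1)$, this martingale stays within $n_0^{-1/4}$ forever. We work on that event. We measure time by $\sum_{s<t}\gamma_s=\ln(n_t/n_0)+o(1)$.

Fix a small $\eta>0$, and put $f(z)=\frac12z^2\ln\frac1z$. By Theorem 3.2 there is $x=x(\eta,P)\le\eta$ such that, for each $z\le x$ and all large $n$,
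$$(1-\eta)f(z)<\pi(n,\lfloor zn\rfloor,P)<(1+\eta)f(z).$$

Let $z_h=a(1+\eta)^h$, and let $h^*$ be the largest $h$ with $z_{h+2}\le x$. For $0\le h\le h^*$, both $f(z_{h-1})$ and $f(z_{h+2})$ equal $(1+O(\eta))f(z_h)$. As $a\to0$,
$$\Sigma:=\sum_{h=0}^{h^*}\frac{\eta z_h}{f(z_h)}=\sum_{h=0}^{h^*}\frac{2\eta}{z_h\ln(1/z_h)}\sim\frac{2(1+\eta)}{a\ln(1/a)}.$$
Here dominated convergence handles the terms with $z_h\le\sqrt a$, and the others sum to $O(a^{-1/2})$.

**Part 1.** Let $A$ play optimally in each epoch. The drift is nonnegative, so her share never falls more than $o(1)$ below an earlier value. While it climbs from $z_h$ to $z_{h+1}$, it therefore stays above $z_{h-1}$. Lemma A.1 gives $D_t\ge(1-O(\eta))f(z_h)$ during this climb. So she reaches $z_{h^*+1}$ within time $(1+O(\eta))\Sigma+o(1)$.

From then on her share exceeds $x/2$. Until it reaches $\frac12$, we have $D_t\ge\frac12(1-\eta)f(x/2)$. The remaining time is thus bounded independently of $a$.

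**Part 2.** The protocol runs stages $h=0,\dots,h^*$. Stage $h$ uses lotteries whose premium at $\lfloor z_{h+2}n_t\rfloor$ is at most $(1+\eta)f(z_{h+2})$. It lasts for time
$$\frac{(1-\eta)\,\eta z_h}{(1+\eta)f(z_{h+2})}+o(1).$$
As long as $Z_t\le z_{h+2}$, Lemma A.1 bounds the drift accumulated in this stage by $\eta z_h+o(1)$. By induction, $Z_t\le z_{h+1}+o(1)$ throughout stage $h$. So her share stays below $\frac12$ for time at least $(1-O(\eta))\Sigma$.

Both parts follow by taking $\eta$ small, and then $a$ small. ∎

### A.8 Proofs of Propositions 5.1 and 5.2

*Proof of Proposition 5.1.* Padding a uniform set gives a uniform set. So Lemma A.1 holds with values averaged over all sets of a given size. This suffices for the bounds on $\mathbb E\,G$ and $\mathbb E\,G^\circ$.

The maximum over sets was used in only two other places, namely $p_0(j)<\theta$ and (7). Both hold directly for large $n$ when $q(U)=|U|/n$. The proofs of Theorems 4.2 and 4.3(1) then apply with the averaged premium. ∎

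*Proof of Proposition 5.2.* In Step 2 of Appendix A.5, stop $Y$ at a threshold drawn uniformly from $[\sigma,2\sigma]$, and use $\Lambda=1+Y/(12\sigma)$. Only the constants change. That proof uses no strategies other than honest play, $\Lambda$ and $2-\Lambda$. So, after padding, one of these earns the stated premium for some fixed choice of the sets.

These strategies need only $\Delta_t$ and $\mathbb E_{t-1}\widehat\Delta_t$. Using $\mathrm{poly}(D,1/\delta)$ honest continuations, nested sampling estimates all the required values within $\delta$, except with probability $\delta$. Then $Y$ is known within $O(D\delta)$, and each discard probability within $O(D\delta/\sigma)$.

The stopping decision can be wrong only if the threshold lies within $O(D\delta)$ of the absolute value of one of at most $D$ partial sums. This has probability $O(D^2\delta/\sigma)$ under honest play, and at most $\frac43$ times that under the exact strategy. So the exact and simulated strategies can be coupled to agree except with probability $O(D^2\delta/\sigma)$. Taking $\delta$ to be a small constant times $\gamma\sigma^2/D^2$ preserves half of the premium. ∎
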